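\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\suc}{\mathbf S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\jN}{\;\mathsf N}
\newcommand{\jB}{\;\mathsf B}
\newcommand{\hs}{\mathrel{\triangleright}}
\newcommand{\ev}{\Downarrow}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}
\newcommand{\wt}[1]{\lVert #1\rVert}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Cl}{\mathsf C}
\newcommand{\K}{\mathsf K}
\newcommand{\by}{\;/\;}
\newcommand{\both}{\;/\!/\;}

\begin{document}

\title{Classical Models Characterize the Theorems of\\ Omega Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Omega Grounded Arithmetic (OGA) is a paracomplete calculus of untyped recursive terms. Ford obtained it from Reflective Grounded Arithmetic by adding one rule: a universal is decided if all its instances are. He proved OGA complete for a supervaluation whose atoms and admissible valuations are themselves defined by derivability in OGA. We prove it complete for a semantics that does not mention derivability. A model is a classical model of Peano arithmetic with a partial evaluation function. The function obeys the strong Kleene clauses and the computation rules on terms of standard shape, and induction holds for formulas in which it occurs positively. A sentence is provable exactly when it is true in every model. This remains so after adopting any set of decided sentences, finite or infinite, true or false. Classical reasoning in the theory of these models is therefore eliminable, although it can shorten proofs by a tower of exponentials. In particular, the constant-domain rule is admissible in OGA. It is not derivable, and completeness can fail for a single true but undecided hypothesis; we give further rules that restore it for all hypotheses. Completeness also fails if models must satisfy full induction, or must obey the clauses on terms of nonstandard shape.
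\end{abstract}

\section{Introduction}
\label{sec:intro}

A logic that permits arbitrary recursive definitions must cope with sentences whose evaluation never ends. Grounded arithmetic lets such sentences go without a truth value, and allows reasoning by cases on a sentence only once it has been shown to be \emph{decided}. Ford~\cite{ford} studies two systems of this kind. Reflective Grounded Arithmetic (RGA) has quantifiers but cannot in general show that an unbounded search has an answer. Omega Grounded Arithmetic (OGA) adds the rule ATI, which declares a universal decided when all its instances are. Among its decided sentences are \emph{fictions}, which it neither proves nor refutes and which can be adopted as axioms.

Ford's central semantic theorem says that OGA proves a sentence exactly when the sentence is true under all admissible valuations. That semantics is deliberately reflective. A universal becomes an atom when OGA certifies its instances as decided, and a valuation is admissible when OGA derives no contradiction from it. The theorem therefore does not say whether OGA is missing any rules, since a change in the rules would change the valuations too. Nor can one test OGA against truth over the standard numbers, which is not recursively enumerable. We give an independent test and show that OGA passes it.

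\paragraph{Models without certificates.}
Take a classical model of arithmetic, possibly nonstandard, with a partial function that evaluates terms by the expected clauses. For instance, a disjunction is true when a disjunct is, and a universal is true when all its instances are. Impose the clauses as schemata, and require induction for formulas in which evaluation occurs positively. Our main result, Theorem~\ref{thm:main}, is that for every set $E$ of decided sentences and every sentence $\varphi$,
\[
 E\vdash\varphi \text{ in OGA}
 \quad\Longleftrightarrow\quad
 \varphi \text{ is true in every model of } E .
\]
The sentence $\varphi$ may contain unrestricted recursion, and the members of $E$ need not be true. The result also sharpens Ford's separation of the two systems. RGA is sound for these models, and ATI alone supplies every valid sentence that RGA misses.

\paragraph{Two obstacles.}
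A Henkin construction of such a model would use the constant-domain rule, which passes from $\forall x.\,(a\lor b(x))$ to $a\lor\forall x.\,b(x)$. This rule holds in every model, but we show that OGA cannot derive it. We instead turn a classical proof into a bound on the ordinal stage at which its conclusion becomes true, as in work on Kripke's theory of truth~\cite{cantini,hh,nicolai}. That method meets a second obstacle. OGA has no primitive truth predicate and no congruence rule for $\beta$-conversion, so knowing that the \emph{code} of a sentence evaluates to true does not in general yield the sentence. We overcome this by bounding the size of the terms that an evaluation may visit. Bounded evaluation is stable enough to interpret any given classical proof, and it involves only finitely many shapes of terms, which OGA can treat one at a time.

\paragraph{Contributions.}
\begin{itemize}
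\item Completeness of OGA for classical models, over any stock of decided sentences (Theorem~\ref{thm:main}).
\item Descriptions of decidedness, fictions and admissible valuations in terms of models, and an exact criterion for adopting a stock of decided sentences consistently (Corollary~\ref{cor:fict}).
\item An extension of OGA that is complete for arbitrary hypotheses and has the same theorems as OGA (Section~\ref{sec:hyp}).
\item A tower-of-exponentials speed-up of the classical theory over OGA (Section~\ref{sec:speed}).
\item Counterexamples showing that the restrictions to decided hypotheses, positive induction and schematic clauses cannot be dropped (Sections~\ref{sec:hyp} and~\ref{sec:limits}).
\end{itemize}

\textbf{AI disclosure:} this paper and its proofs were produced by an AI system. Unlike the results of~\cite{ford}, they have not been checked by a proof assistant.

\section{Background: RGA, OGA, and the Fafi Characterisation}
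\label{sec:bg}

\subsection{Syntax and Rules}

We use the rules printed in~\cite{ford}, with named variables, and read well-formedness as membership in the grammar
\[
 t ::= v \mid \bot \mid 0 \mid \suc t \mid t=t \mid \neg t \mid t\lor t
 \mid \lambda v.t \mid t\,t \mid \cR \mid \cA .
\]
Here $\bot$ is a divergent term, $\cR$ is the recursor and $\cA$ is the universal quantifier. The numeral $\bar n$ is $\suc^n0$; we write $1$ for $\bar 1$. A \emph{sentence} is a closed term. We abbreviate $a=a$ by $a\jN$, and $a\lor\neg a$ by $a\jB$. Further, $a\ne b$ is $\neg(a=b)$, $a\land b$ is $\neg(\neg a\lor\neg b)$, $a\to b$ is $\neg a\lor b$, $\forall x.b$ is $\cA(\lambda x.b)$, and $\exists x.b$ is $\neg\forall x.\neg b$. We write $p[a]$ for capture-avoiding substitution at a distinguished variable. The \emph{head steps}, with $\vec u$ a possibly empty list of arguments, are
\[
 (\lambda v.b)\,a\,\vec u\hs b[a]\,\vec u,\qquad
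 \cR\,g\,h\,0\,\vec u\hs g\,\vec u,\qquad
 \cR\,g\,h\,(\suc\bar n)\,\vec u\hs h\,\bar n\,(\cR\,g\,h\,\bar n)\,\vec u .
\]

A proof is a list of judgments $\Gamma\vdash c$ with $\Gamma$ finite. Below, $a_1,\dots,a_n\by c$ is the rule from the judgments $\Gamma\vdash a_i$ to $\Gamma\vdash c$, and a double slash gives both directions. RGA has the following rules.
\begin{itemize}
\item \emph{Structure:} hypothesis, weakening, cut, and substitution of any term for a variable throughout a judgment.
\item \emph{Truth values:} $a\both a=1$; \ $\neg a\both a=0$.
\item \emph{Connectives:} $a,\neg a\by c$; \ $a\both\neg\neg a$; \ $a\by a\lor b$; \ $b\by a\lor b$; \ $\neg a,\neg b\by\neg(a\lor b)$; \ $\neg(a\lor b)\by\neg a$; \ $\neg(a\lor b)\by\neg b$; and proof by cases on a disjunction.
\item \emph{Equality:} $a=b\by b=a$; \ $a\ne b\by b\ne a$; \ $a=b,\,p[a]\by p[b]$; \ $a\jN,\,b\jN\by(a=b)\jB$; \ $(a=b)\jB\by(a\jN)\land(b\jN)$.
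\item \emph{Numbers:} the axiom $0\jN$; \ $a\jN\both\suc a\jN$; \ $a\jN\by\suc a\ne0$; \ $\suc a=\suc b\by a=b$; \ $a\ne b\both\suc a\ne\suc b$; \ $\bot\jN\by c$.
\item \emph{Induction:} from $\Gamma\vdash c[0]$, from $\Gamma,x\jN,c[x]\vdash c[\suc x]$ with $x$ fresh, and from $\Gamma\vdash a\jN$, infer $\Gamma\vdash c[a]$.
\item \emph{Conversion,} for $t\hs t'$: \ $t\both t'$; \ $\neg t\by\neg t'$; \ $t'\jN\by t=t'$.
\item \emph{Recursor:} $m\jN,\ (h\,m\,(\cR\,g\,h\,m))\jN\by\cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)$.
\item \emph{Quantifier:} $\cA f,\,a\jN\by f\,a$; \ $\neg(f\,a),\,a\jN\by\neg\cA f$. With $x$ fresh, from $\Gamma,x\jN\vdash f\,x$ infer $\Gamma\vdash\cA f$; and from $\Gamma\vdash\neg\cA f$ and $\Gamma,x\jN,\neg(f\,x)\vdash c$ infer $\Gamma\vdash c$.
\end{itemize}
OGA has in addition the rule
\[
 \forall x.\,((u\,x)\jB)\by(\cA u)\jB \qquad (x\text{ not free in }u).
 \tag{ATI}
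\]
From now on $\vdash$ is derivability in OGA. A sentence $\varphi$ is \emph{decided} if $\vdash\varphi\jB$. We call it a \emph{fiction} if it is decided but neither provable nor refutable. A \emph{stock} is any set $E$ of sentences, and $E\vdash\varphi$ means that some finite subset of $E$ proves $\varphi$.

\subsection{The Reflective Completeness Theorem}

In Ford's fact/fiction, or \emph{fafi}, semantics, an \emph{atom} is a sentence $\cA u$ for which OGA proves the premise of ATI. A valuation assigns truth values to the atoms. It is \emph{admissible} if the stock of atoms and negated atoms that it asserts is consistent in OGA. His fafi characterisation equates provability from no hypotheses with truth under every admissible valuation. His adoption theorem says that every finite stock of $\omega$-true sentences, that is, sentences true in his semantics over the standard numbers, is consistent. Our proofs use neither result.

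\section{Semantics: Classical Evaluation Models}
\label{sec:sem}

\subsection{The Models}

Let PA be classical Peano arithmetic with symbols for all primitive recursive functions, and add a binary predicate $\Val$. For an OGA term $t$ with free variables $\vec x$, let $\gn t$ be the arithmetical term in $\vec x$ that computes the code of $t$ with the numerals of $\vec x$ substituted. Write $t\ev y$ for $\Val(\gn t,y)$. A formula is \emph{positive} if it is built by $\land,\lor,\forall,\exists$ from $\Val$-free formulas and $\Val$-atoms.

The classical theory $\Cl$ consists of PA and the following schemata, in which $a,b,f,g,h,p,t,t'$ range over OGA terms and $x,y,z,w$ are number variables.
\begin{itemize}
\item[(C1)] If $a\ev y$ and $a\ev z$ then $y=z$. Never $\bot\ev y$. Also, $x\ev y$ iff $x=y$.
\item[(C2)] Each \emph{compound} term obeys its \emph{clause}:
\[
\begin{array}{rcl}
\suc a\ev y&\text{iff}&a\ev z\text{ and }y=z+1\text{ for some }z;\\
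(a=b)\ev y&\text{iff}&a\ev z\text{ and }b\ev w\text{ for some }z,w\text{ with }(z=w,\ y=1)\text{ or }(z\ne w,\ y=0);\\
(\neg a)\ev y&\text{iff}&(a\ev0\text{ and }y=1)\text{ or }(a\ev1\text{ and }y=0);\\
(a\lor b)\ev y&\text{iff}&((a\ev1\text{ or }b\ev1)\text{ and }y=1)\text{ or }(a\ev0,\ b\ev0\text{ and }y=0);\\
\cA f\ev y&\text{iff}&(f\,x\ev1\text{ for all }x,\text{ and }y=1)\text{ or }(f\,x\ev0\text{ for some }x,\text{ and }y=0).
\end{array}
\]
\item[(C3)] $t\ev y$ iff $t'\ev y$, whenever $t\hs t'$, and also when $t$ is $\cR\,g\,h\,(\suc x)$ and $t'$ is $h\,x\,(\cR\,g\,h\,x)$.
\item[(C4)] If $a\ev x$, then $p[a]\ev y$ iff $p[x]\ev y$.
\item[(C5)] Induction holds for positive formulas, with parameters.
\end{itemize}
By a \emph{model} we mean a first-order model of $\Cl$. A sentence is \emph{true} in it if its value is $1$, and \emph{false} if its value is $0$. We write $E\models\varphi$ if $\varphi$ is true in every model in which all members of $E$ are true. Since the axioms are schemata, they constrain only terms of \emph{standard shape}: ordinary terms into which possibly nonstandard numerals have been substituted.

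\subsection{Soundness}

\begin{lem}[soundness]
\label{lem:sound}
If $\Gamma\vdash c$, then for every substitution $\theta$ of terms for variables, $\Cl$ proves $c\theta\ev1$ from the assumptions $\gamma\theta\ev1$, $\gamma\in\Gamma$.
\end{lem}

\begin{proof}
Use induction on the derivation. The substitution rule is covered because $\theta$ is arbitrary, and the other structural rules are immediate. By (C1) and (C2), $a\jN$ is true iff $a$ has a value. Likewise $a=b$ and $a\ne b$ are true iff both sides have values and these are equal or distinct, respectively. This and (C2) give the rules for truth values, connectives, equality and numbers, with two uses of (C4) for $a=b,\,p[a]\by p[b]$.

Head steps survive substitution, so (C3) gives conversion. For the recursor rule, use (C4) to replace $m$ by its value, apply (C3), and restore $m$. The quantifier rules follow from (C2) and (C4), sending the eigenvariable to a fresh variable. For induction, apply (C5) to $c[x]\ev1$ and then use (C4). Finally, the premise of ATI says that every $u\,x$ has value $0$ or $1$. Classically, either all these values are $1$ or one is $0$, so $\cA u$ has value $1$ or $0$.
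\end{proof}

\subsection{Completeness}

\begin{thm}[completeness]
\label{thm:main}
For every stock $E$ of decided sentences and every sentence $\varphi$,
\[
 E\vdash\varphi\quad\text{iff}\quad E\models\varphi .
\]
In particular, OGA proves $\varphi$ iff $\Cl$ proves $\varphi\ev1$.
\end{thm}

The proof occupies Sections~\ref{sec:inside} and~\ref{sec:bounded}. The theorem lets us describe the notions of the reflective semantics without reference to proofs.

\begin{cor}[fictions and adoption]
\label{cor:fict}
\leavevmode
\begin{enumerate}
\item A sentence is decided iff every model makes it true or false. It is a fiction iff, in addition, both values occur.
\item A stock of decided sentences is consistent iff it has a model.
\item A valuation is admissible iff it lists the truth values of the atoms in some model.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), apply the theorem to $\varphi\jB$, $\varphi$ and $\neg\varphi$. For (2), apply it to $0=1$. Atoms and their negations are decided, so (3) is a case of (2).
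\end{proof}

Thus any family of stocks of fictions can be merged consistently exactly when the stocks have a common model. Truth over the standard numbers is one way of providing that model.

\section{Classical Reasoning Inside OGA}
\label{sec:inside}

We first show that OGA can build the stages of an arithmetical recursion of length $\omega^k$ and reason about them classically. In the derivations below, every free number variable $x$ carries a tacit hypothesis $x\jN$.

\subsection{Arithmetic}

Some derived rules will be used without comment. Symmetry and substitution of equals give transitivity, and give $a\jN$ and $b\jN$ from $a=b$. So if $t\hs t'$, then $t'=y\vdash t=y$. Taking $y=0$ gives $\neg t'\vdash\neg t$. It follows that $\land$, $\forall$ and $\exists$ have their usual introduction and elimination rules, with witnesses required to satisfy $\mathsf N$. Modus ponens always holds, and a hypothesis $a$ can be discharged into an implication whenever $a\jB$ is available.

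In any context, decidedness is preserved by $\neg$ and $\lor$, by cases. It is also preserved by $\forall$: from $\Gamma,x\jN\vdash b\jB$, with $x$ not free in $\Gamma$, conversion and ATI give $\Gamma\vdash(\forall x.b)\jB$.

Take primitive recursive definitions to have positive arity, with at least one parameter in each recursion. Assign to each a closed term $\hat F$. The initial functions receive $\lambda x.0$, $\lambda x.\suc x$ and $\lambda\vec x.x_i$. Composition and recursion receive
\[
 \lambda\vec x.\,\hat H\,(\hat G_1\vec x)\cdots(\hat G_m\vec x)
 \qquad\text{and}\qquad
 \lambda\vec x.\lambda y.\,\cR\,(\hat G\,\vec x)\,(\hat H\,\vec x)\,y .
\]
Note for later that every closed subterm of $\hat F$ is $0$, $\cR$ or an abstraction. We regard a formula of PA as an OGA term by reading $F$ as $\hat F$ and keeping the logical symbols.

\begin{lem}[arithmetic]
\label{lem:pa}
OGA proves all theorems of PA. The same holds for PA with an extra predicate and induction for all formulas, if that predicate is read as a term $u(\vec x)$ with $\vdash u(\vec x)\jB$.
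\end{lem}

\begin{proof}
By induction on the definition of $F$, OGA proves $\hat F\vec x\jN$ and the defining equations. Conversion handles the initial functions and composition. For a recursion, prove $\cR\,(\hat G\vec x)\,(\hat H\vec x)\,y\jN$ by induction on $y$. The base uses conversion and the step uses the recursor rule, and these two rules also supply the equations.

All atomic formulas are therefore decided, and hence so are all formulas. The derived rules above then give classical natural deduction. The successor and equality axioms follow by discharging the premises of the corresponding rules. For an induction axiom, assume its two antecedents, apply the induction rule, and discharge them.
\end{proof}

\subsection{Transfinite Induction and Recursion}

Code the ordinals below $\omega^\omega$ bijectively by numbers, using Cantor normal forms, and write $\prec$ for their order. The next lemma adapts an argument of Halbach and Horsten~\cite{hh}. It does not require $c$ to be decided.

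\begin{lem}[transfinite induction]
\label{lem:ti}
Let $c(\xi)$ be a term with no other free variable, and let $c^<(\xi)$ be $\forall\eta.(\eta\prec\xi\to c(\eta))$. If $c^<(\xi)\vdash c(\xi)$, then $\vdash c^<(\omega^k)$ for every $k$.
\end{lem}

\begin{proof}
We show $c^<(\xi)\vdash c^<(\xi+\omega^j)$ by external induction on $j$. For $j=0$, use the assumption and the fact that $\eta\prec\xi+1$ implies $\eta\prec\xi$ or $\eta=\xi$. Given the claim for $j$, the induction rule yields $c^<(\xi)\vdash c^<(\xi+\omega^j\cdot n)$ with $n$ a variable. By Lemma~\ref{lem:pa}, every $\eta\prec\xi+\omega^{j+1}$ lies below some $\xi+\omega^j\cdot n$. This gives the claim for $j+1$. Only decided hypotheses, of the form $\eta\prec\zeta$, have been discharged. Finally, $c^<(0)$ is provable.
\end{proof}

Let $\Phi(U;e,y)$ be a formula of arithmetic with an extra binary predicate $U$. Let $\K(\Phi,k)$ be PA with a new predicate $V_\xi(e,y)$, induction for all formulas, and the axiom
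\[
 V_\xi(e,y)\;\leftrightarrow\;\xi\prec\omega^k\land\Phi(V_{<\xi};e,y),
\]
where $V_{<\xi}(a,b)$ means $\exists\eta\,(\eta\prec\xi\land V_\eta(a,b))$.

\begin{lem}[recursion]
\label{lem:rec}
There is a reading of $V$ as a decided term under which OGA proves every theorem of $\K(\Phi,k)$.
\end{lem}

\begin{proof}
Let $D$ be $\lambda s.\lambda\xi.\lambda e.\lambda y.\,\Phi(U;e,y)$ with each $U(a,b)$ replaced by $\exists\eta.(\eta\prec\xi\land s\,s\,\eta\,a\,b)$, and let $W$ be $D\,D$. Four head steps lead from $W\xi\,e\,y$ to $\Phi(W_{<\xi};e,y)$.

Apply Lemma~\ref{lem:ti} with $c(\xi)$ the term $\forall e.\forall y.((W\xi\,e\,y)\jB)$. Under $c^<(\xi)$, the term $\eta\prec\xi\land W\eta\,a\,b$ is decided by cases on $\eta\prec\xi$: if that fails, the conjunction is refutable. So $W_{<\xi}(a,b)$ is decided by ATI. Hence $\Phi(W_{<\xi};e,y)$ is decided, and conversion gives $c(\xi)$.

Now read $V_\xi(e,y)$ as $\xi\prec\omega^k\land W\xi\,e\,y$, which we have shown to be decided. For $\xi\prec\omega^k$, the decided terms $V_{<\xi}(a,b)$ and $W_{<\xi}(a,b)$ are equivalent, so the axiom follows by conversion. Lemma~\ref{lem:pa} does the rest.
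\end{proof}

\section{Bounded Evaluation and the Proof of Completeness}
\label{sec:bounded}

\subsection{The Stages}

The \emph{weight} $\wt t$ of a closed term is the number of its nodes, with each maximal numeral counted as one node. Fix $N\in\{1,2,\dots,\infty\}$. An \emph{$N$-step} $t\hs_N t'$ is a head step between closed terms, other than a step from $\cR\,g\,h\,(\suc\bar n)\,\vec u$ with $n\ge N$ and $\vec u$ nonempty. We exclude these steps because the recursor rule does not cover a variable recursion argument followed by further arguments.

For a relation $U$ between closed terms and numbers, write $t\leadsto_U t'$ if $t'$ arises from $t$ by replacing some pairwise disjoint occurrences of closed subterms $s$ by numerals $\bar n$ with $U(s,n)$. The replacement is \emph{proper} unless it replaces $t$ itself. Replacement never increases weight.

Define $V_\alpha(t,y)$ by recursion on $\alpha$. It holds iff $t$ is closed, $\wt t\le N$, and one of the following applies.
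\begin{itemize}
\item[(a)] $t$ is the numeral $\bar y$.
\item[(b)] $t$ is compound, and the right side of its clause in (C2) holds with $V_{<\alpha}$ in place of $\ev$.
\item[(c)] $t\hs_N t'$ and $V_{<\alpha}(t',y)$.
\item[(d)] $t\leadsto_{V_{<\alpha}}t'$ by a proper replacement, and $V_{<\alpha}(t',y)$.
\end{itemize}
These conditions are monotone in $V_{<\alpha}$, so the stages increase. For finite $N$ they form an arithmetical formula $\Phi_N$, and we write $\K_{N,k}$ for $\K(\Phi_N,k)$, where $k\ge1$. We abbreviate $\leadsto_{V_\alpha}$ to $\leadsto_\alpha$. The terms $\bot$, $\cA$, $\lambda v.b$, $\cR$, $\cR\,g$ and $\cR\,g\,h$ are called \emph{inert}.

Because of (d), a term may receive its value in many ways. The next lemma says that the choice does not matter, and that this can be shown without exceeding the weight bound. Its proof is in Appendix~\ref{app:inv}.

\begin{lem}[inversion]
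\label{lem:inv}
The following hold for every $N$ and all countable ordinals $\alpha,\beta$. For finite $N$, the theory $\K_{N,k}$ proves them for $\alpha,\beta\prec\omega^k$.
\begin{enumerate}
\item[(i)] $V_\alpha(\bar n,y)$ iff $y=n$. Inert terms have no value.
\item[(ii)] If $\wt t\le N$, $t\leadsto_\alpha t'$ and $V_\alpha(t',y)$, then $V_{\alpha+1}(t,y)$.
\item[(iii)] If $V_\alpha(t,y)$, $t\hs_N t'$ and $\wt{t'}\le N$, then $V_\alpha(t',y)$.
\item[(iv)] If $V_\alpha(t,y)$ and $t$ is compound, then the right side of its clause holds for $V_\alpha$.
\item[(v)] If $V_\alpha(t,y)$ and $V_\beta(t,z)$, then $y=z$.
\item[(vi)] If $V_\alpha(t,y)$ and $t\leadsto_\beta t'$, then $V_\alpha(t',y)$.
\end{enumerate}
\end{lem}

For a positive formula $A$, let $A^\alpha$ result from replacing $\Val$ by $V_\alpha$. Then $A^\alpha$ implies $A^\beta$ for $\alpha\le\beta$. Splitting the biconditionals turns each instance of (C1)--(C4) into sequents $\Gamma\Rightarrow\Delta$ of positive formulas.

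\begin{lem}[each axiom costs one stage]
\label{lem:ax}
Let $\Gamma\Rightarrow\Delta$ be such a sequent, and suppose its OGA terms have at most $N$ nodes. Then $\bigwedge\Gamma^\alpha$ implies $\bigvee\Delta^{\alpha+1}$. For finite $N$, this is provable in $\K_{N,k}$ for $\alpha\prec\omega^k$.
\end{lem}

\begin{proof}
Use (i) and (v) for (C1), and use (b) and (iv) for (C2). Every numeral instance of a step in (C3) is an $N$-step, so (c) and (iii) apply. For (C4), the assumption $V_\alpha(a,x)$ gives $p[a]\leadsto_\alpha p[\bar x]$, so (ii) and (vi) apply.
\end{proof}

Let $V^N$ be the union of the countable stages for the bound $N$. These relations increase with $N$. A clause has only countably many premises, so by Lemma~\ref{lem:ax} the structure $(\mathbb N,V^\infty)$ is a model. We call it the \emph{standard model}.

\subsection{From a Classical Proof to a Stage}

We use free-cut elimination in the following form~\cite[\S1.4]{buss}. Let $\Pi$ be a class of formulas that contains the atomic formulas and is closed under subformulas and term substitution. Extend Gentzen's LK by a substitution-closed set of initial sequents of $\Pi$-formulas, and by the rule
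\[
 \frac{\Gamma,A(x)\Rightarrow A(x+1),\Delta}{\Gamma,A(0)\Rightarrow A(r),\Delta}
 \qquad(A\in\Pi,\ x\text{ an eigenvariable}).
\]
Then every provable sequent of $\Pi$-formulas has a proof containing only $\Pi$-formulas. The theory $\Cl$, including its equality axioms, has this form with $\Pi$ the positive formulas. We call the resulting proofs \emph{positive}. The next lemma is an asymmetric interpretation in the style of Cantini~\cite{cantini}.

\begin{lem}[stage bound]
\label{lem:shift}
If $\Cl$ proves $\varphi\ev1$, then $\K_{N,k}$ proves $V_\delta(\gn\varphi,1)$ for some finite $N,k$ and some $\delta<\omega^k$.
\end{lem}

\begin{proof}
Take a positive proof. Let $N$ bound the number of nodes of the OGA terms in its axioms, and let $k$ exceed its number of induction inferences. For each sequent $\Gamma\Rightarrow\Delta$ whose subproof has $j$ inductions, we find $\delta<\omega^{j+1}$ such that $\K_{N,k}$ proves
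\[
 \forall\alpha\prec\omega^k\ \Bigl(\bigwedge\Gamma^\alpha\to\bigvee\Delta^{\alpha+\delta}\Bigr).
\]
Note that $\omega^k$ is closed under addition.

For initial sequents $\delta=1$ works, by Lemma~\ref{lem:ax} or trivially. At a cut, add the bound of the premise that uses the cut formula to the bound of the premise that proves it. At the other structural and logical rules, take the maximum of the bounds. This is correct for quantifier rules because the bounds do not depend on the free variables. It is correct for $\neg$ and $\to$ because their principal formulas, being positive, do not contain $\Val$.

At an induction, the premise has a bound $\delta<\omega^j$, and we give the conclusion the bound $\omega^j$. Assume $\bigwedge\Gamma^\alpha$, $A(0)^\alpha$, and the negation of $\bigvee\Delta^{\alpha+\omega^j}$. Induction on $n$ in $\K_{N,k}$ gives $A(n)^{\alpha+\delta\cdot n}$. Hence $A(r)^{\alpha+\omega^j}$.

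Apply the result to the final sequent with $\alpha=0$.
\end{proof}

\subsection{From a Stage to a Derivation}

It remains to pass from codes to the terms themselves. The \emph{skeleton} of a term is obtained by putting a new variable in place of each maximal occurrence of a subterm $\suc^j0$ or $\suc^jx$, where $j\ge0$ and $x$ is free. Every numeral instance of the term has weight equal to the number of nodes of the skeleton. Up to renaming, only finitely many skeletons have at most $N$ nodes.

\begin{lem}[reflection]
\label{lem:refl}
Let $N$ be finite, and read $\K_{N,k}$ in OGA as in Lemma~\ref{lem:rec}. For every term $t$,
\[
 V_\xi(\gn t,y)\vdash t=y .
\]
\end{lem}

\begin{proof}
Let $c(\xi)$ be the conjunction, over the skeletons $t(\vec x)$ with at most $N$ nodes, of
\[
 \forall\vec x.\forall y.\,(V_\xi(\gn t,y)\to t=y).
\]
For an arbitrary term $s$ we have $c(\xi),V_\xi(\gn s,z)\vdash s=z$. If the skeleton of $s$ has at most $N$ nodes, instantiate its conjunct. Otherwise the second hypothesis is refutable. Since $V_\xi(\gn t,y)$ implies $\xi\prec\omega^k$, Lemma~\ref{lem:ti} reduces our task to showing $c^<(\xi)\vdash c(\xi)$.

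Assume $c^<(\xi)$. By the observation just made, for every term $s$ we may
\begin{equation}
 \text{infer } s=z \text{ from } V_{<\xi}(\gn s,z). \tag{$\dagger$}
\end{equation}
Fix a skeleton $t$ and assume $V_\xi(\gn t,y)$. This hypothesis is decided, so it can be discharged once we have derived $t=y$. If $t$ is a variable, use Lemma~\ref{lem:inv}(i). Otherwise one of (b), (c), (d) applies. Each case distinction below is finite and provable in $\K_{N,k}$. It is therefore available in OGA, whose rules for eliminating $\lor$ and $\exists$ allow undecided conclusions.

\emph{Case (b).} Here $t$ itself is compound, and $(\dagger)$ gives equations for its components. For $\suc a$, the equation $a=z$ gives $\suc a=\suc z$. For $a=b$, $\neg a$ and $a\lor b$, the equality, truth-value and connective rules give $t$ when $y=1$ and $\neg t$ when $y=0$. For $\cA f$ with $y=1$, apply $(\dagger)$ to $f\,x$ with $x$ fresh, and introduce the quantifier. With $y=0$ we get $\neg(f\,x)$ for some $x$, and hence $\neg\cA f$. The truth-value rules then give $t=y$.

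\emph{Case (c).} If $t$ is $(\lambda v.b)\,a\,\vec u$, apply $(\dagger)$ to $b[a]\,\vec u$ and convert. Otherwise $t$ is $\cR\,g\,h\,x\,\vec u$ with $x$ a variable. If $x=\suc z$ and $\vec u$ is empty, then $(\dagger)$ gives $h\,z\,(\cR\,g\,h\,z)=y$, and the recursor rule gives $t=y$. In the remaining cases $x$ equals one of $\bar0,\dots,\bar N$. For each of these numerals, substituting it for $x$ produces a syntactic head step. Apply $(\dagger)$ to the result of that step, convert, and substitute equals to restore $x$.

\emph{Case (d).} By Lemma~\ref{lem:inv}(i), replacing a numeral changes nothing, so we may omit such replacements. The others occur at positions of $t$, and there are finitely many choices of positions. For each choice, $t$ is $p[s_1,\dots,s_m]$, where no $s_i$ contains a variable bound in $p$. There are then numbers $z_i$ with $V_{<\xi}(\gn{s_i},z_i)$ and $V_{<\xi}(\gn{p[z_1,\dots,z_m]},y)$. By $(\dagger)$, $s_i=z_i$ and $p[z_1,\dots,z_m]=y$. Substitution of equals gives $t=y$.
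\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness is Lemma~\ref{lem:sound}. Conversely, suppose $E\models\varphi$. By compactness, $e_1,\dots,e_m\models\varphi$ for some $e_i\in E$. Each $e_i$ is decided, so by soundness each model makes it true or false. The sentence
\[
 \chi\;:=\;\neg e_1\lor\dots\lor\neg e_m\lor\varphi
\]
is therefore true in every model, and $\Cl$ proves $\chi\ev1$ by G\"odel's completeness theorem. By Lemma~\ref{lem:shift}, some $\K_{N,k}$ proves $V_\delta(\gn\chi,1)$. By Lemma~\ref{lem:rec}, so does OGA. Lemma~\ref{lem:refl} gives $\vdash\chi=1$, and hence $\vdash\chi$. Proof by cases yields $e_1,\dots,e_m\vdash\varphi$.
\end{proof}

\section{Metatheory: Hypotheses, Speed-Up, and Limits}
\label{sec:meta}

\subsection{Undecided Hypotheses}
\label{sec:hyp}

Every model validates the constant-domain rule
\[
 \forall x.(a\lor b)\by a\lor\forall x.b\qquad(x\text{ not free in }a). \tag{CD}
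\]
Appendix~\ref{app:cd} proves that OGA does not derive it:

\begin{lem}[CD is not derivable]
\label{lem:cd}
There is a closed instance $h\by c$ of CD with $h\nvdash c$.
\end{lem}

Completeness therefore fails for arbitrary stocks. It fails even for true ones.

\begin{thm}[truth cannot replace decidedness]
\label{thm:undecided}
There are sentences $h'$ and $c'$, with $h'$ true in the standard model, such that $h'\models c'$ and $h'\nvdash c'$.
\end{thm}

\begin{proof}
Let $\pi$ range over sentences $\forall x.(\hat Fx=0)$. With $h,c$ as in Lemma~\ref{lem:cd}, we always have $\pi\lor h\models\pi\lor c$. If $\pi$ is arithmetically false, then $\vdash\neg\pi$, and so $\pi\lor h\vdash\pi\lor c$ would give $h\vdash c$. The set of $\pi$ with $\pi\lor h\vdash\pi\lor c$ is thus a recursively enumerable set of true $\Pi_1$ sentences, and it omits some true $\pi$. Every instance of that $\pi$ is provable, so $\pi$ is true in the standard model. Take $h'=\pi\lor h$ and $c'=\pi\lor c$.
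\end{proof}

This failure does not depend on the details of $\Cl$. The inference from $h'$ to $c'$ is valid in any classical semantics where a disjunction is true iff a disjunct is, and a universal is true iff all its instances are.

To capture all of $\models$, let OGA$^+$ extend OGA by CD and the following rules:
\begin{itemize}
\item $t\jN\by t\jB$, for $t$ of the form $a=b$, $\neg a$, $a\lor b$ or $\cA f$;
\item $t\jN\by t'\jN$, for $t\hs t'$;
\item $m\jN,\ (\cR\,g\,h\,(\suc m))\jN\by(h\,m\,(\cR\,g\,h\,m))\jN$.
\end{itemize}

\begin{thm}[arbitrary stocks]
\label{thm:plus}
For every stock $E$ and sentence $\varphi$, OGA$^+$ derives $\varphi$ from $E$ iff $E\models\varphi$. Hence OGA$^+$ and OGA derive the same sentences from any stock of decided sentences.
\end{thm}

\begin{proof}
The new rules are sound by (C2)--(C4). Conversely, take a positive proof of $e_1\ev1,\dots,e_m\ev1\Rightarrow\varphi\ev1$ with $e_i\in E$. Let $N$ bound the number of nodes of the OGA terms in its axioms and conclusion. Translate $\Val(r,r')$ as
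\[
 \bigvee\nolimits_{t}\exists\vec x.\,(r=\gn t\land t=r'),
\]
where $t(\vec x)$ ranges over skeletons with at most $N$ nodes. PA proves that a numeral instance determines its skeleton among these, and determines the numerals substituted. So for any $s$ with at most $N$ nodes, the translation of $s\ev y$ is interderivable with $s=y$.

Translate a sequent $\Gamma\Rightarrow\Delta$ as $\Gamma\vdash\bigvee\Delta$, with $0=1$ for the empty disjunction. Lemma~\ref{lem:pa} gives the axioms of PA. The equality axioms, (C1) and (C4) follow from the rules for equality and $\bot$. The right-to-left halves of (C2) and (C3) were derived in Lemma~\ref{lem:refl}.

For the other half of (C2), suppose $t=y$. If $t$ is $\suc a$, then $a\jN$, and $a$ is the required witness. Otherwise the first new rule gives $t\jB$, and we argue by cases using the elimination rules. For $a=b$ the witnesses are $a$ and $b$. For the other half of (C3), the remaining new rules give $t'\jN$, whence $t=t'$.

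Among the inferences, right introduction of $\forall$ uses CD. Induction on $A$ becomes induction on $A\lor\bigvee\Delta$. The rules for $\neg$ and $\to$ act only on arithmetical formulas, which are decided. All other inferences follow from the structural rules and the derived rules for $\land,\lor,\forall,\exists$. The final sequent gives the required derivation, and Theorem~\ref{thm:main} gives the last assertion.
\end{proof}

\subsection{Classical Reasoning Shortens Proofs}
\label{sec:speed}

Theorem~\ref{thm:main} makes $\Cl$ an ideal extension of OGA in Hilbert's sense: one may reason classically about whether sentences have values, and remove that reasoning afterwards. The removal can be very expensive. Put $2_0=0$ and $2_{n+1}=2^{2_n}$.

\begin{thm}[speed-up]
\label{thm:speed}
There is a term $\sigma(x)$ such that, for each $n$, the instance of $\sigma(x)\ev1$ at $n$ has a $\Cl$-proof with $2^{O(n)}$ symbols. OGA proves $\sigma(\bar n)$, but every such proof uses the induction rule at least $2_n$ times.
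\end{thm}

In this subsection the stages are those for $N=\infty$. Let $D'$ be $\lambda s.\lambda\xi.\forall\eta.(\eta\prec\xi\to s\,s\,\eta)$, and let $\Acc$ be $D'D'$. Here $\eta\prec\xi$ is an equation $\hat F\eta\,\xi=0$. Two head steps lead from $\Acc\,\xi$ to $\cA f_\xi$, where $f_\xi$ is $\lambda\eta.(\eta\prec\xi\to\Acc\,\eta)$.

\begin{lem}[inductions and stages]
\label{lem:rank}
\leavevmode
\begin{enumerate}
\item If a sentence $\varphi$ has an OGA-proof with $\ell$ uses of induction, then $V_\delta(\varphi,1)$ for some $\delta<\omega^{\ell+1}$.
\item If $V_\alpha(\Acc\,\bar\xi,1)$, then $\alpha\ge\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Consider a line $\Gamma\vdash c$ with $j$ inductions up to and including it. We claim there is $\delta<\omega^{j+1}$ such that, for every closed substitution and every $\alpha$, if $\Gamma$ is true at stage $\alpha$ then $c$ is true at stage $\alpha+\delta$. For a rule other than induction, the proof of Lemma~\ref{lem:sound} applies the premises and (C1)--(C4) a fixed finite number of times in succession. It does so uniformly in any quantified variable. By Lemma~\ref{lem:ax}, a finite sum of earlier bounds and $1$'s therefore suffices. For induction, the base case and each passage from $c[\bar n]$ to $c[\overline{n+1}]$ cost a fixed ordinal below $\omega^j$. All numeral instances are then true at stage $\alpha+\omega^j$, and finitely many further stages give $c[a]$.

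(2) Use induction on $\xi$. By Lemma~\ref{lem:inv}(iii), $V_\alpha(\cA f_{\bar\xi},1)$, and we may take $\alpha$ least with this property. The proper closed subterms of $\cA f_{\bar\xi}$ are numerals, inert terms, and $\Acc$. The last has no value, since it steps to an abstraction. So proper replacements change nothing, and (b) must apply. For each $\eta<\xi$ there is thus $\gamma<\alpha$ with $V_\gamma(f_{\bar\xi}\,\bar\eta,1)$. The equation $\bar\eta\prec\bar\xi$ is provable and hence not false, so (iii) and (iv) give $V_\gamma(\Acc\,\bar\eta,1)$. Hence $\eta\le\gamma<\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Let $P(n)$ be the code of $\omega^{2_n}$, and let $\sigma(x)$ be $\Acc\,(\hat Px)$. If $\sigma(\bar n)$ has a proof with $\ell$ inductions, then Lemmas~\ref{lem:rank} and~\ref{lem:inv}(vi) give $\omega^{2_n}<\omega^{\ell+1}$. So $\ell\ge2_n$.

Now work in $\Cl$. By (C1)--(C5) and induction on the definition of $F$, we have $\hat F\vec x\ev F(\vec x)$. Writing $A(\xi)$ for $\Acc\,\xi\ev1$, it follows that $A(\xi)$ holds iff $A(\eta)$ holds for all $\eta\prec\xi$. Put
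\[
 J_0(m)\;:=\;\forall\xi\,\bigl(A(\xi)\to A(\xi+\omega^m)\bigr).
\]
Then $J_0(0)$ holds. Given $J_0(m)$ and $A(\xi)$, (C5) yields $A(\xi+\omega^m\cdot i)$ for all $i$, and hence $A(\xi+\omega^{m+1})$. So $J_0$ is \emph{inductive}: it holds at $0$ and is closed under successor.

We cannot apply induction to $J_0$, but we can use Solovay's shortening technique (see~\cite{pudlak}). Let $J_{i+1}(m)$ be $\forall z\,(J_i(z)\to J_i(z+2^m))$. If $J_i$ is inductive, then so is $J_{i+1}$, and $J_{i+1}(m)$ implies $J_i(2^m)$. Starting from $J_n(0)$, we obtain $J_0(2_n)$ in $n$ steps. This gives $A(\omega^{2_n})$, and (C4) gives the required formula. The formulas $J_i$ have size $2^{O(i)}$, and each step has a proof of size polynomial in theirs, so the total is $2^{O(n)}$. Finally, Theorem~\ref{thm:main} gives $\vdash\sigma(\bar n)$.
\end{proof}

\subsection{Stronger Models Lose Completeness}
\label{sec:limits}

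It is tempting to strengthen $\Cl$ by full induction, or by asserting (C1)--(C4) for all coded terms, including those of nonstandard shape. The standard model satisfies both strengthenings, but OGA is incomplete for each.

\begin{thm}[full induction]
\label{thm:fullind}
The sentence $\forall\xi.\Acc\,\xi$ is true in every model with full induction, and is not provable in OGA.
\end{thm}

\begin{proof}
Induction for $J_0$ gives $A(\omega^m)$ for all $m$, and hence $A(\xi)$ for all $\xi$. An OGA-proof would, by Lemma~\ref{lem:rank}(1) and inversion, make every $\Acc\,\bar\xi$ true at one stage below $\omega^\omega$. This contradicts Lemma~\ref{lem:rank}(2).
\end{proof}

The second example shows why we had to bound weights. Let $q$ be the predecessor function $\cR\,0\,(\lambda a.\lambda b.a)$, and put
\[
 L:=\lambda s.\lambda f.\lambda x.\,\bigl(x=0\lor s\,s\,(\lambda z.f)\,(q\,x)\bigr),
 \qquad
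 \psi:=\forall x.\,L\,L\,\bot\,x .
\]
The sentence $\psi$ says that a countdown loop terminates. The loop carries an unused argument that grows at each turn.

\begin{thm}[an unprovable countdown]
\label{thm:countdown}
OGA proves every numeral instance of $\psi$, and $\psi$ is true in every model that satisfies (C1)--(C4) for all coded terms. But OGA does not derive $\psi$, even from the stock of all decided sentences true in the standard model.
\end{thm}

\begin{proof}
For closed $f$, three head steps lead from $L\,L\,f\,\bar n$ to
\[
 \bar n=0\;\lor\;L\,L\,(\lambda z.f)\,(q\,\bar n). \tag{$\ddagger$}
\]
Induction on $n$ shows that $\vdash L\,L\,f\,\bar n$ for every closed $f$. In a model of the stated kind the same induction works internally, because ``$L\,L\,f\,x$ is true for every coded closed term $f$'' is a positive formula.

Suppose $e_1,\dots,e_m\vdash\psi$ with each $e_i$ decided and true. Then OGA proves $\neg e_1\lor\dots\lor\neg e_m\lor\psi$. By Lemmas~\ref{lem:sound} and~\ref{lem:shift}, this disjunction is true in $V^N$ for some finite $N$. Since $V^N\subseteq V^\infty$, inversion gives $V^N(\psi,1)$, and then $V^N(L\,L\,\bot\,\bar n,1)$ for every $n$. Enlarge $N$ so that $V^N(q\,\overline{n+1},n)$ for all $n$. This is possible because that computation takes three $N$-steps through terms of bounded weight.

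Let $f_0=\bot$ and $f_{j+1}=\lambda z.f_j$, and suppose $V^N(L\,L\,f_j\,\bar n,1)$ with $n>0$. Consider this term and its next two head reducts. Each of their proper closed subterms is a numeral, is inert, or head-reduces to an abstraction. Only the numerals have values, so these three terms can first receive a value only by (c). Thus $(\ddagger)$, with $f=f_j$, is true in $V^N$. By (iv) and (vi), $V^N(L\,L\,f_{j+1}\,\overline{n-1},1)$. Starting from $j=0$ and $n=N$, we reach $L\,L\,f_N\,0$, whose weight exceeds $N$. This is a contradiction.
\end{proof}

Ford's witnesses to $\omega$-incompleteness are decided, so each can be settled by adopting a true fiction. No stock of true fictions settles $\psi$.

\section{Related Work}
\label{sec:related}

\paragraph{Grounded arithmetic.}
The two calculi, the rule ATI, the fafi semantics and the adoption of fictions are Ford's~\cite{ford}. His characterisation ties provability to valuations defined from the calculus. Theorem~\ref{thm:main} ties it to an independent class of structures, and Corollary~\ref{cor:fict} shows that every one of his admissible valuations comes from such a structure. He also points out the absence of a congruence rule, to which Theorem~\ref{thm:countdown} is closely related.

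\paragraph{Classical and partial theories of truth.}
Our models are modelled on Kripke's strong Kleene fixed points~\cite{kripke}, and $\Cl$ resembles the Kripke--Feferman theory KF~\cite{feferman} with restricted induction. Reinhardt~\cite{reinhardt} asked whether the classical reasoning in KF can be eliminated. Halbach and Horsten~\cite{hh} introduced the partial theory PKF and showed that it is weaker than KF. Theorem~\ref{thm:fullind} is an analogue of that result, and Lemmas~\ref{lem:ti} and~\ref{lem:rec} follow their construction of bivalent hierarchies below $\omega^\omega$. The combination of partial cut elimination with stage bounds is Cantini's method~\cite{cantini}.

The closest precedents are due to Nicolai~\cite{nicolai}, who matched variants of KF and PKF that prove the same sentences true, and to Castaldo and Stern~\cite{cs}, who extended the match to inferences. Theorem~\ref{thm:plus} is the analogue of the latter result. Those partial theories have a primitive truth predicate, and their multiple-conclusion rule for $\forall$ builds in CD. OGA has neither feature. What is new in Theorem~\ref{thm:main} is that ATI suffices in place of CD for all sentences, together with the bounded evaluation that replaces the truth predicate.

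\paragraph{Constant domains and proof length.}
CD is the characteristic principle of intuitionistic logic with constant domains~\cite{gornemann}. Our countermodel adapts the usual topological semantics~\cite{rs}, on a space chosen so that ATI remains valid. The inversion proof uses the idea of parallel reduction, due to Tait and Martin-L\"of (see~\cite{takahashi}). Definable cuts have been used before to obtain speed-up of positive truth theories over PA~\cite{fischer,lw}.

\section{Conclusion and Outlook}
\label{sec:concl}

The theorems of OGA are the sentences true in all classical evaluation models with schematic clauses and positive induction. The match persists under the adoption of any stock of decided sentences. A fiction is then a sentence to which every model gives a truth value, and on which the models disagree.

Two questions remain. Adding CD changes what follows from undecided hypotheses, and we do not know whether it can make a consistent stock inconsistent. We also do not know whether some natural congruence rule would make OGA complete for the models that evaluate terms of every shape. The countdown sentence is a first test for any such rule.

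\appendix

\section{The Proof of the Inversion Lemma}
\label{app:inv}

We prove Lemma~\ref{lem:inv} by transfinite induction. For finite $N$ the argument formalizes in $\K_{N,k}$: that theory proves transfinite induction up to $\omega^k$ for all its formulas, and $\omega^k$ is closed under natural sums. A use of (c) or (d) at stage $\alpha$ has finitely many premises, so they all hold at a single stage $\gamma<\alpha$.

\paragraph{Parts (i) and (ii).}
Use induction on $\alpha$ for (i). A numeral has no head step. By the induction hypothesis, (b) gives it the correct value and proper replacement leaves it unchanged. None of (a)--(c) applies to an inert term, and by the induction hypothesis a proper replacement leaves it inert. Part (ii) is (d) if the replacement is proper. Otherwise $t'$ is a numeral $\bar n$ with $V_\alpha(t,n)$, and $y=n$ by (i).

\paragraph{Steps and replacements.}
Suppose $t\hs_N t_1$, and $t\leadsto_\gamma t_2$ by a proper replacement. We claim that one of the following holds.
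\begin{itemize}
\item[(A)] There is $t_3$ with $t_2\hs_N t_3$ and $t_1\leadsto_\gamma t_3$.
\item[(B)] $t$ is $s\,\vec u$, where $s$ is one of the replaced occurrences, $s\hs_N s_1$, and $t_1$ is $s_1\vec u$.
\end{itemize}
Write $t$ as $r\,u_1\cdots u_m$, with $r$ the redex. If some prefix $r\,u_1\cdots u_j$ is replaced, then (B) holds. Suppose none is. The shorter prefixes $\lambda v.b$, $\cR$, $\cR\,g$ and $\cR\,g\,h$ are inert, so they are not replaced either. The numeral of a recursor redex is unchanged, by (i). All changes therefore occur within the $u_i$ and within the parts $b,a$ or $g,h$ of the redex. The step copies or discards these closed occurrences intact, which gives (A).

\paragraph{Part (iii).}
Use induction on $\alpha$, and write $t_1$ for the reduct of $t$. A term with a head step is neither a numeral nor compound. If (c) applies we are done, since head steps are deterministic. Otherwise $t\leadsto_\gamma t_2$ properly and $V_\gamma(t_2,y)$, with $\gamma<\alpha$.

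In case (A), $\wt{t_3}\le\wt{t_1}\le N$. The induction hypothesis gives $V_\gamma(t_3,y)$, and (ii) gives $V_\alpha(t_1,y)$. In case (B), $\wt{s_1}\le\wt{t_1}\le N$, so by the induction hypothesis $s_1$ has at stage $\gamma$ the value used for $s$. Then $t_1\leadsto_\gamma t_2$, and (ii) applies again.

\paragraph{Part (iv).}
Use induction on $\alpha$. Cases (a) and (b) are immediate and (c) is impossible. In case (d), $t\leadsto_\gamma t'$ properly and $V_\gamma(t',y)$. Since $\cA$ is inert, $t'$ is a compound of the same form, and by the induction hypothesis its clause holds for $V_\gamma$. Each component $a$, $b$ or $f\,\bar n$ of $t$ has weight at most $\wt t$, and is related by $\leadsto_\gamma$ to the corresponding component of $t'$. By (ii), the clause of $t$ holds for $V_{\gamma+1}$, and hence for $V_\alpha$.

\paragraph{Parts (v) and (vi).}
We prove these together by induction on the natural sum of $\alpha$ and $\beta$, taking (v) first.

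For (v), suppose $V_\alpha(t,y)$ holds by (d), with $t\leadsto_\gamma t_1$ and $V_\gamma(t_1,y)$. Part (vi) at $(\beta,\gamma)$ gives $V_\beta(t_1,z)$, and (v) at $(\gamma,\beta)$ gives $y=z$. The case where $V_\beta(t,z)$ holds by (d) is symmetric, and numerals are covered by (i). Otherwise both facts hold by (b), or both by (c). The values of the components, or of the reduct, agree by the induction hypothesis, and so $y=z$.

For (vi), a replacement of the whole term is covered by (v) and (a). So let $t\leadsto_\beta t'$ be proper, and note that $\wt{t'}\le N$. Consider the reason for $V_\alpha(t,y)$.
\begin{itemize}
\item[(a)] Then $t'$ is $t$.
\item[(b)] Each component of $t$ is related by $\leadsto_\beta$ to the corresponding component of $t'$. By the induction hypothesis, every premise of the clause passes to $t'$ at the same stage below $\alpha$. So (b) applies to $t'$.
\item[(c)] Let $t\hs_N t_1$ and $V_\gamma(t_1,y)$. In case (A), $t'\hs_N t_3$ and $t_1\leadsto_\beta t_3$. The induction hypothesis gives $V_\gamma(t_3,y)$, so (c) applies to $t'$. In case (B), part (iii) shows that $s_1$ has at stage $\beta$ the value used for $s$. Then $t_1\leadsto_\beta t'$, and the induction hypothesis gives $V_\gamma(t',y)$.
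\item[(d)] Let $t\leadsto_\gamma t_1$ properly and $V_\gamma(t_1,y)$. We have two families of replaced occurrences in $t$. Form $t_2$ by replacing those that are outermost in the union of the families. An occurrence in both families receives the same numeral from each, by (v) at $(\gamma,\beta)$. If an occurrence in one family strictly contains occurrences in the other, replacing the inner ones preserves its value and stage, by (vi) at $(\gamma,\beta)$ or $(\beta,\gamma)$. Hence $t_1\leadsto_\beta t_2$ and $t'\leadsto_\gamma t_2$. The induction hypothesis gives $V_\gamma(t_2,y)$, and (ii) gives $V_\alpha(t',y)$. \qed
\end{itemize}

\section{A Countermodel to the Constant-Domain Rule}
\label{app:cd}

We prove Lemma~\ref{lem:cd}. Call the natural numbers \emph{worlds}. Define stages $V^i_\alpha$ for all worlds $i$ simultaneously, by (a)--(d) with $N=\infty$ and two changes.
\begin{itemize}
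\item At every stage, the application $\bot\,\bar n$ has value $1$ at each world $i\ne n$.
\item Clause (b) gives $\cA f$ the value $1$ at $i$ only if the set of worlds $j$ such that $V^j_{<\alpha}(f\,\bar n,1)$ for all $n$ contains $i$ and is cofinite.
\end{itemize}
Evaluation at a world is the union of its countable stages.

\paragraph{Values persist on cofinite sets.}
Each set $\{i: V^i_\alpha(t,y)\}$ is empty or cofinite. This follows by induction on $\alpha$. It is built into the two changed clauses, and all other clauses use only finitely many premises.

\paragraph{Inversion survives.}
Run Appendix~\ref{app:inv} at all worlds simultaneously, reading (iv) with the original clauses. The term $\bot\,\bar n$ is not inert or compound, has no head step, and is unchanged by proper replacement. So the first change adds only trivial cases to (v) and (vi), and $\bot\,\bar n$ is true at $i$ exactly when $i\ne n$.

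The second change matters only in case (b) of (vi), where we must show that the instances of the new universal are all true at cofinitely many worlds. A replacement uses finitely many values, so one available at $i$ is available, at the same stage, at cofinitely many worlds. Apply the induction hypothesis at each of these where the instances of the old universal are all true before stage $\alpha$.

Each world therefore satisfies (C1)--(C5), except that $\cA f$ may fail to be true when all its instances are.

\paragraph{OGA is sound.}
We show that every derivable judgment preserves truth at every world, under every closed substitution. The proof of Lemma~\ref{lem:sound} used the missing implication only for the introduction of $\cA$ and for ATI.

For the introduction rule, suppose the finitely many hypotheses are true at $i$. They are then true on a cofinite set of worlds containing $i$. By the induction hypothesis, all $f\,\bar n$ are true throughout that set, so $\cA f$ is true at $i$.

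For ATI, suppose its premise is true at $i$. It is then true on a cofinite set $X$ containing $i$, and at each world of $X$ every $u\,\bar n$ is true or false. If some $u\,\bar n$ is false at $i$, so is $\cA u$. Otherwise each $u\,\bar n$ is true at $i$. It is then false at no world, because two cofinite sets intersect and values are unique. So all $u\,\bar n$ are true throughout $X$, and $\cA u$ is true at $i$.

\paragraph{CD fails.}
Put
\[
 h:=\forall x.\,\bigl(\bot\,0\lor\bot\,(\suc x)\bigr),
 \qquad
 c:=\bot\,0\lor\forall x.\,\bot\,(\suc x).
\]
Every instance of $h$ is true at every world, by its second disjunct at world $0$ and by its first elsewhere. So $h$ is true everywhere. The sentence $\forall x.\,\bot\,(\suc x)$ is true at no world $j>0$, because of the instance $x=j-1$. By cofiniteness it is not true at world $0$ either, and neither is $\bot\,0$. Thus $c$ is not true at world $0$, and $h\nvdash c$. \qed

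\end{document}
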